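# Bayesian Optimization with Expected Improvement: A Short Proof of No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected improvement (EI) is a standard acquisition function in Bayesian optimization. Wang, Wang, Ng and Petra (2025) state sublinear cumulative regret bounds for noisy EI with either of two posterior mean incumbents, when the objective is drawn from a Gaussian process. We give one short proof for both incumbents. For squared exponential (SE) and Matérn kernels it yields the stronger bound $R_T=\mathcal O(T^{1/2+\eta}\sqrt{\gamma_T})$ almost surely for every $\eta>0$, where $\gamma_T$ is the maximum information gain. The analysis of EI reduces to Markov's inequality and a telescoping sum. The rest of the proof controls the posterior error at the random minimizer, which the earlier argument treats as a fixed point. That step needs a hypothesis on the kernel: we show that the earlier bound is false when read as a statement about all kernels with Lipschitz sample paths.

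## 1 Introduction

Bayesian optimization (BO) addresses the problem
$$\min_{x\in C} f(x), \tag{1}$$
where $C\subset\mathbb R^d$ and $f$ is accessible only through point evaluations. A Gaussian process (GP) models $f$, and each new point maximizes an acquisition function computed from the posterior. With expected improvement (Jones et al., 1998), the method is called GP-EI. Improvement is measured against an incumbent, usually the best posterior mean (BPMI), the best sampled posterior mean (BSPMI) or the best observation (BOI).

Earlier analyses fall into two groups. The first concerns exact observations of a function in a reproducing kernel Hilbert space (RKHS). There, Bull (2011) bounded the simple regret, and Wang et al. (2026) bounded the cumulative regret when a nugget is added. The second allows noise but mostly alters the algorithm. Wang and de Freitas (2014) and Tran-The et al. (2022) rescale the posterior variance, Hu et al. (2025) add an evaluation cost, and Takeno et al. (2025) draw the incumbent at random.

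Wang et al. (2025) treat the unaltered noisy algorithm. Their main result (Theorems 2 and 3 there) states that, for $\alpha\in(0,1]$ and with probability at least $1-\delta$, the cumulative regret satisfies
$$R_T=\mathcal O\Big(\max\big\{T^{\frac12+\frac\alpha2}\log^{a}(T)\sqrt{\gamma_T},\ T^{1-\frac\alpha2}\big\}\Big), \tag{2}$$
with $a=\frac12$ for BPMI and $a=1$ for BSPMI. This gives $\tilde{\mathcal O}(T^{3/4})$ for SE kernels and $\tilde{\mathcal O}(T^{\frac{3\nu+2d}{4\nu+2d}})$ for Matérn kernels.

Their proof, the only one we know of, uses a deeply nested case analysis of EI and a separate concentration argument for each incumbent. It also applies a confidence bound for a fixed point (their Lemma 4) at the grid point nearest the minimizer, although that point depends on $f$. This raises two questions: *1) how little analysis of EI is needed, and 2) when can the step at the minimizer be justified?* Our answers are as follows.

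- First, we prove (2) for both incumbents, every $\alpha$, every compact domain, and all SE and Matérn kernels. The exponents of $T$ improve to $\frac12+\eta$ and $\frac{\nu+d}{2\nu+d}+\eta$.
- Second, we recover their theorem on BOI in a few lines.
- Third, we show that (2) cannot be extended to all kernels with Lipschitz paths. We give a counterexample and a weaker bound that does hold in that generality.

Section 2 fixes the setting. Section 3 bounds the instantaneous regret, Section 4 makes that bound summable, and Section 5 gives the cumulative bounds. Section 6 concludes. Appendix A lists the standard results we cite, and Appendix B contains the entire proof of the main theorem. Appendix C, which that proof does not use, establishes the limitations.

## 2 Background

### 2.1 Gaussian process

Three assumptions are in force throughout.

**Assumption 1.** The set $C\subseteq[0,r]^d$ is nonempty and compact.

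**Assumption 2.** The objective $f\sim GP(0,k)$ has continuous paths, and $k(x,x)=1$.

**Assumption 3.** We observe $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of $f$.

Let $\mathcal F_t$ be generated by the first $t$ points and observations. Each $x_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_t$, the objective is a GP with mean $\mu_t$ and standard deviation $\sigma_t\le1$. For SE and Matérn kernels we regard $f$ as defined on all of $\mathbb R^d$. The norm $\|\cdot\|_\infty$ is taken over $C$.

**Remark 1 (The Lipschitz hypothesis).** Wang et al. (2025) also take $f$ to be $L$-Lipschitz. A bounded centered Gaussian variable is zero, so a nonrandom $L$ valid almost surely would make $f$ constant and $R_T=0$. We therefore read the hypothesis with a random $L$. Our main theorem does not need it.

### 2.2 Expected improvement and incumbents

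The incumbent $\xi_t$ is $\min_{x\in C}\mu_t(x)$ for BPMI, $\min_{i\le t}\mu_t(x_i)$ for BSPMI, and $y_t^+=\min_{i\le t}y_i$ for BOI. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_t(x)=(\xi_t-\mu_t(x))/\sigma_t(x)$. Then
$$EI_t(x)=\mathbb E[(\xi_t-f(x))_+\mid\mathcal F_t]=(\xi_t-\mu_t(x))\Phi(z_t(x))+\sigma_t(x)\phi(z_t(x)). \tag{3}$$
After $T_0\ge1$ fixed initial points, GP-EI takes $x_t$ to be a measurably chosen maximizer of $EI_{t-1}$ over $C$. We abbreviate
$$e_t=EI_{t-1}(x_t),\qquad v_t=\sigma_{t-1}(x_t),\qquad c_t=\log^{1/2}(1+t/\sigma^2).$$

### 2.3 Regret measures and maximum information gain

Let $x^*$ minimize $f$ on $C$. Put $f^*=f(x^*)$, $r_t=f(x_t)-f^*$ and $R_T=\sum_{t\le T}r_t$. The maximum information gain $\gamma_T$ is the supremum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points of $C$, with repetitions allowed.

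In almost sure statements, the constant in $\mathcal O(\cdot)$ is a finite random variable. The letters $K,K'$ denote nonrandom constants.

## 3 Instantaneous regret upper bounds

### 3.1 Technical challenges

The regret splits as $r_t=(f(x_t)-\xi_{t-1})+(\xi_{t-1}-f^*)$. A known argument handles the first part. The second presents three difficulties.

**Challenge 1.** The gap $\xi_{t-1}-f^*$ must be related to the point actually sampled. Markov's inequality bounds it by $e_t/U_t$, where
$$W_t(x)=\frac{f(x)-\mu_{t-1}(x)}{\sigma_{t-1}(x)},\qquad U_t=\Phi(W_t(x^*)).$$

**Challenge 2.** The values $e_t$ must be summed. Their exploitation parts telescope in expectation.

**Challenge 3.** The quantile $U_t$ must rarely be small. At a fixed $x$, the variable $\Phi(W_t(x))$ is uniform on $[0,1]$. At $x^*$ it need not be: with $n$ independent function values, $U_1$ is the minimum of $n$ uniforms. Section 4 deals with this.

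### 3.2 Bounds for BPMI and BSPMI

**Lemma 1.** *Every sampling rule satisfies $\sigma_{t-1}(x)\ge(1+t/\sigma^2)^{-1/2}$. For GP-EI with BPMI or BSPMI and $t>T_0$, we have $e_t\ge\phi(c_t)$, $z_{t-1}(x_t)\ge-c_t$, and*
$$r_t\le(W_t(x_t)+c_t)v_t+\Delta_t,\qquad \Delta_t:=(\xi_{t-1}-f^*)_+\le e_t/U_t. \tag{4}$$

**Lemma 2.** *For GP-EI with BPMI or BSPMI, $\mathbb E\sum_{T_0<t\le T}e_t\le K\sqrt{T\gamma_T}$. Moreover, if $S_t\ge0$ and $\mathbb E[S_t\mid\mathcal F_{t-1}]\le1$, then almost surely*
$$\sum_{T_0<t\le T}e_tS_t=\mathcal O\big(\sqrt{T\gamma_T}\,\log^2T\big).$$

**Remark 2 (Origin of the lemmas).** Bounding $z_{t-1}(x_t)$ through a lower bound on the variance is due to Wang and de Freitas (2014), and Wang et al. (2025) do the same. The bound on $\Delta_t$ is a variant of the comparison between improvement and EI in Bull (2011). Lemma 2 is an analogue in expectation of the telescoping used for exact observations by Bull (2011) and Wang et al. (2026). The supermartingale property behind it is well known; see Bect et al. (2019).

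## 4 Instantaneous regret bound transformation

We now control the factor $1/U_t$ in (4). Nothing in this section depends on EI.

A *dyadic cube* is a set $h(j+[0,1)^d)$, where $j\in\mathbb Z^d$ and the side $h$ is an integer power of two. Given $s>0$, let $N(h)$ count the dyadic cubes of side $h$ that contain a point $x\in C$ with $f(x)\le f^*+h^s$.

**Lemma 3.** *Let $k$ be an SE or Matérn kernel, and let $\eta>0$. There is an $s>0$ with the following properties.*

*(i) For some $\Lambda$ with $\mathbb E\Lambda^2<\infty$, we have $|f-P_Q|\le\Lambda h^s$ on every dyadic cube $Q$ of side $h\le1$ that meets $C$. Here $P_Q$ is the Taylor polynomial of $f$ of degree $\lfloor s\rfloor$ at the center of $Q$.*

*(ii) Almost surely, $N(h)=\mathcal O(1+h^{-s\eta})$ uniformly in $h$.*

**Theorem 1.** *Let $k$ be an SE or Matérn kernel, and let $\eta\in(0,1)$. For every sampling rule there are $S_t>0$ with $\mathbb E[S_t\mid\mathcal F_{t-1}]\le1$ such that, almost surely,*
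$$U_t^{-(1-\eta)}=\mathcal O(t^\eta S_t).$$

**Proof sketch.** Assign to each $x$ a cube on which the Taylor remainder is slightly smaller than $\sigma_{t-1}(x)$. One Gaussian vector of fixed dimension then controls $W_t$ at all points assigned to that cube. Rank the cubes of each size by posterior mean. Every cube ranked ahead of the cube of $x^*$ is nearly optimal, so there are few of them. Weighting each cube by the inverse of its rank produces $S_t$.

**Remark 3 (Comparison with the earlier proof).** If $x^*$ could be treated as a fixed point, $U_t$ would be conditionally uniform, and Theorem 1 would be immediate with $S_t=\eta U_t^{-(1-\eta)}$. Thus Lemmas 1 and 2 replace the earlier case analysis and concentration arguments, while this section supplies a step that was missing.

## 5 Cumulative regret bounds for GP-EI

### 5.1 Cumulative regret bounds for BPMI and BSPMI

**Theorem 2 (Main theorem).** *Let $k$ be an SE kernel or a Matérn kernel with any $\nu>0$. For every $\eta>0$, GP-EI with BPMI or BSPMI satisfies*
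$$R_T=\mathcal O\big(T^{\frac12+\eta}\sqrt{\gamma_T}\big)\quad\text{almost surely.}$$
*Hence, for each $\delta\in(0,1)$ there is a nonrandom $K$ such that, with probability at least $1-\delta$, $R_T\le KT^{1/2+\eta}\sqrt{\gamma_T}$ for all $T$.*

Taking $\eta=\alpha/2$ gives (2). The rates for $\gamma_T$ in Appendix A give the following comparison, for either incumbent and every $\eta>0$.

| Kernel | Wang et al. (2025) | Theorem 2 |
|---|---|---|
| SE | $\tilde{\mathcal O}(T^{3/4})$ | $\mathcal O(T^{1/2+\eta})$ |
| Matérn, $\nu>\frac12$ | $\tilde{\mathcal O}(T^{\frac{3\nu+2d}{4\nu+2d}})$ | $\mathcal O(T^{\frac{2\nu+2d}{4\nu+2d}+\eta})$ |

### 5.2 Cumulative regret bounds for BOI

Given positive parameters $\beta_t$, let $n_y(T)$ count the rounds $t\le T$ with $y^+_{t-1}-f^*<\beta_t^{1/2}v_t$. Theorem 4 of Wang et al. (2025) asserts (2) for BOI, with $a=1$ and with $n_y(T)$ added inside the maximum. It also asserts that either $n_y(T)=o(T)$, or the noisy simple regret $y^+_{T-1}-f^*$ is at most $\mathcal O(\sqrt{\gamma_T\log(T)/T})$. Both claims follow from the next statement.

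**Theorem 3.** *For every kernel and sampling rule, almost surely, $y_t^+-f^*<0$ for all large $t$, $n_y(T)=T-\mathcal O(1)$, and $R_T=\mathcal O(n_y(T))$.*

*Proof.* Almost surely $y_t^+\le\|f\|_\infty+\min_{i\le t}\epsilon_i\to-\infty$. So $n_y$ counts all but finitely many rounds, while $R_T\le2T\|f\|_\infty$. ∎

Takeno et al. (2025) already observed that the noisy simple regret can diverge to $-\infty$.

### 5.3 Scope of the results

The bound (2) is displayed in Wang et al. (2025) without a restriction on the kernel. The next theorem shows that some restriction is necessary.

**Theorem 4.** *Consider GP-EI with BPMI or BSPMI.*

*(a) For every kernel with almost surely Lipschitz paths,*
$$\mathbb ER_T=\mathcal O\Big(T(\gamma_T/T)^{\frac1{2d+2}}+\sqrt{T\gamma_T\log T}\Big).$$

*(b) There is an absolute constant $K_0$ such that, for every $d$, some kernel on a compact $C\subset[0,1]^d$ has $k(x,x)=1$, almost surely Lipschitz paths and $\gamma_T=\mathcal O(\log^2T)$, and yet the following holds for a nonrandom sequence $T_j\to\infty$. With positive probability, $R_{T_j}\ge T_j^{1-K_0/d}$ for all large $j$.*

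For each $\alpha\in(0,1)$, part (b) contradicts (2) when $d$ is large and $\delta$ is small. For $\alpha=1$, the bound (2) is trivial.

**Remark 4 (Dependence on $\delta$).** Like (2), Theorem 2 leaves the dependence on $\delta$ unspecified. Lemmas 7 and 8 of Wang et al. (2025) display a polylogarithmic dependence, but this cannot hold even for the SE kernel. Appendix C.3 gives a two-point domain on which $\mathbb P(R_T\ge T-1)\ge T^{-K'}$ for large $T$. Takeno and Iwazaki (2026) prove a similar obstruction for Thompson sampling.

## 6 Conclusions

GP-EI with either posterior mean incumbent is no-regret for SE and Matérn kernels, at a rate within $T^\eta$ of the classical bound for the upper confidence bound algorithm (Srinivas et al., 2010). The proof uses two elementary lemmas about EI and two properties of the prior: local polynomial approximation and the scarcity of nearly optimal cubes. Whether $T^\eta$ can be replaced by a power of $\log T$ is left open.

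## Appendix A. Background information

Besides textbook probability, we use the following results.

**(F1) Information gain.** Every sampling rule satisfies $\sum_{t\le T}v_t\le\sqrt{C_\gamma T\gamma_T}$, where $C_\gamma=2/\log(1+\sigma^{-2})$. For SE kernels, $\gamma_T=\mathcal O(\log^{d+1}T)$. Both facts are in Srinivas et al. (2010). For Matérn kernels with $\nu>\frac12$, $\gamma_T=\tilde{\mathcal O}(T^{d/(2\nu+d)})$ (Vakili et al., 2021). Also, $\gamma_T$ is nondecreasing, and $\gamma_{2T}\le2\gamma_T$ by Fischer's determinant inequality.

**(F2) Path regularity.** On a bounded box, the paths lie almost surely in the Hölder space $C^s$. This holds for every noninteger $s>0$ for SE kernels, and for every noninteger $s\in(0,\nu)$ for Matérn kernels (Da Costa et al., 2023). By Fernique's theorem, an almost surely finite supremum, Lipschitz or Hölder norm of a GP has finite moments (Bogachev, 1998, §2.8).

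**(F3) Cameron–Martin formula.** If $\psi$ lies in the RKHS of $k$, then for measurable $A$,
$$\mathbb P(f-\psi\in A)=\mathbb E\big[\mathbf 1_{\{f\in A\}}\exp(Z-\|\psi\|_k^2/2)\big],$$
where $Z\sim\mathcal N(0,\|\psi\|_k^2)$ is a linear functional of $f$ (Bogachev, 1998, §2.4). For the Matérn kernel with length scale $\ell$, the squared norm $\|\psi\|_k^2$ is a constant multiple of $\int|\hat\psi(w)|^2(2\nu/\ell^2+|w|^2)^{\nu+d/2}dw$ (Wendland, 2004, Chapter 10).

Since $\|\mu_t\|_\infty\le\mathbb E[\|f\|_\infty\mid\mathcal F_t]$, Doob's maximal inequality and (F2) give
$$\sup_t\|\mu_t\|_\infty<\infty\quad\text{almost surely.} \tag{5}$$

## Appendix B. Proof of the main theorem

### B.1 Proof of Lemma 1

For fixed sample points, $\sigma_{t-1}^2(x)$ is the prior variance of $f(x)-\sum_{i<t}w_iy_i$ for suitable weights $w$. By the triangle and Cauchy–Schwarz inequalities, this is at least
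$$(1-\|w\|_1)_+^2+\sigma^2\|w\|_1^2/t\ \ge\ (1+t/\sigma^2)^{-1}.$$

For both incumbents, $\xi_{t-1}=\mu_{t-1}(x^+)$ at some $x^+\in C$. Hence $e_t\ge EI_{t-1}(x^+)=\phi(0)\sigma_{t-1}(x^+)\ge\phi(c_t)$. If $z_{t-1}(x_t)<0$, then (3) gives $e_t\le\phi(z_{t-1}(x_t))$. So $z_{t-1}(x_t)\ge-c_t$ in all cases. The bound on $r_t$ now follows from
$$r_t=\big(W_t(x_t)-z_{t-1}(x_t)\big)v_t+\xi_{t-1}-f^*.$$

Markov's inequality gives, for every $x\in C$ and every real $y$,
$$e_t\ge EI_{t-1}(x)\ge(\xi_{t-1}-y)_+\,\Phi\Big(\frac{y-\mu_{t-1}(x)}{\sigma_{t-1}(x)}\Big). \tag{6}$$
Given the data, this is a deterministic inequality valid for all $(x,y)$ at once. We may therefore substitute $(x^*,f^*)$, which gives $e_t\ge\Delta_tU_t$. ∎

### B.2 Proof of Lemma 2

For both incumbents, $\xi_t\le\min\{\mu_t(x^+),\mu_t(x_t)\}$, with $x^+$ as above. Both points are $\mathcal F_{t-1}$-measurable, so
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]\le\min\{\xi_{t-1},\mu_{t-1}(x_t)\}=\xi_{t-1}-(\xi_{t-1}-\mu_{t-1}(x_t))_+.$$
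By (3), $e_t\le(\xi_{t-1}-\mu_{t-1}(x_t))_++v_t$. Thus $\mathbb Ee_t\le\mathbb E[\xi_{t-1}-\xi_t+v_t]$. Summing and using (F1),
$$\mathbb E\sum_{T_0<t\le T}e_tS_t\le\mathbb E\sum_{T_0<t\le T}e_t\le2\mathbb E\|f\|_\infty+\sqrt{C_\gamma T\gamma_T}.$$
The series $\sum_{j\ge1}j^{-2}(2^j\gamma_{2^j})^{-1/2}\sum_{T_0<t\le2^j}e_tS_t$ therefore has finite mean, so its terms are almost surely bounded. This proves the second claim for $T=2^j$. The inequalities $\gamma_T\le\gamma_{2T}\le2\gamma_T$ extend it to all $T$. ∎

### B.3 Proof of Lemma 3

By Taylor's theorem, (i) holds for every $s$ allowed in (F2). For the SE kernel, take a noninteger $s>d/\eta$. Then (ii) follows from $N(h)\le(1+r/h)^d$.

For the Matérn kernel, take a noninteger $s<\nu$ so close to $\nu$ that $\theta=1-s/\nu$ satisfies $2d\theta<s\eta$. Since $N(h)$ is bounded for $h\ge1$, assume $h\le1$ and put $H=h^{s/\nu}\in[h,1]$.

Fix a smooth $\psi$ that equals $1$ on $[-1,1]^d$ and vanishes outside $(-2,2)^d$. For a dyadic cube $Q$ with side $h$ and center $o$, let
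$$\psi_Q(x)=2H^\nu\psi\big((x-o)/H\big),\qquad Q'=o+(-2H,2H)^d.$$
A change of variables in (F3) shows that $\|\psi_Q\|_k^2$ is a constant multiple of $\int|\hat\psi(w)|^2(2\nu H^2/\ell^2+|w|^2)^{\nu+d/2}dw$. This is bounded uniformly in $Q$ and $h$.

Let $A_Q$ be the set of continuous functions whose minimizers over $C$ all lie in $Q'$, and let $p_Q=\mathbb P(f\in A_Q)$. A point belongs to at most $(5H/h)^d$ of the sets $Q'$, so $\sum_Qp_Q\le5^dh^{-d\theta}$.

Suppose that $N(h)$ counts $Q$. Since $H^\nu=h^s$, the function $f-\psi_Q$ is at most $f^*-h^s$ somewhere in $Q\cap C$, and it is at least $f^*$ on $C\setminus Q'$. Hence $f-\psi_Q\in A_Q$. By (F3) and Hölder's inequality, this event has probability at most $p_Q^{1-\theta}\exp(\|\psi_Q\|_k^2/(2\theta))$.

Only $\mathcal O(h^{-d})$ cubes meet $C$. Another application of Hölder's inequality gives
$$\mathbb EN(h)\le K\sum_Qp_Q^{1-\theta}\le K'h^{-2d\theta}.$$
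So $\sum_{h=1,1/2,\dots}h^{s\eta}N(h)$ has finite mean, and (ii) follows. ∎

### B.4 Proof of Theorem 1

Take $s$ from Lemma 3. Set $S_1=S_2=1$ and let $t\ge3$. For $x\in C$, let $Q(x)$ be the dyadic cube containing $x$ whose side $h$ satisfies
$$h^s\le\sigma_{t-1}(x)/\log t<(2h)^s. \tag{7}$$
By Lemma 1, $1\le h^{-s}\le K\sqrt t\log t$. The family $\mathcal Q_t=\{Q(x):x\in C\}$ is determined by $\mathcal F_{t-1}$. It has $\mathcal O(\log t)$ distinct sides and polynomially many members, with nonrandom bounds.

**Step 1: one cube.** Given $\mathcal F_{t-1}$, the coefficients of $P_Q$ form a Gaussian vector of a fixed dimension $D$. We can therefore write
$$P_Q(x)-\mathbb E[P_Q(x)\mid\mathcal F_{t-1}]=\langle a_Q(x),\zeta_Q\rangle,$$
where $\zeta_Q$ is conditionally standard normal of dimension at most $D$, and $|a_Q(x)|$ is the posterior standard deviation of $P_Q(x)$. A union bound and the Borel–Cantelli lemma give $\max_{Q\in\mathcal Q_t}|\zeta_Q|=\mathcal O(\sqrt{\log t})$ almost surely.

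By Doob's inequality, $M=\Lambda+\sup_t\mathbb E[\Lambda^2\mid\mathcal F_t]^{1/2}$ is almost surely finite. For $x\in Q$, the remainder $f(x)-P_Q(x)$ lies within $Mh^s$ of its posterior mean, and its posterior standard deviation is at most $Mh^s$. Thus
$$|f(x)-\mu_{t-1}(x)|\le(\sigma_{t-1}(x)+Mh^s)|\zeta_Q|+Mh^s.$$
Take $Q=Q(x)$, divide by $\sigma_{t-1}(x)$, and use (7). Since $M(|\zeta_Q|+1)/\log t\to0$ uniformly over $\mathcal Q_t$, almost surely for all large $t$,
$$|W_t(x)|\le|\zeta_{Q(x)}|+1=\mathcal O(\sqrt{\log t})\qquad\text{for all }x\in C. \tag{8}$$

**Step 2: the rank of the optimal cube.** Sort the members of $\mathcal Q_t$ of each side by increasing $\inf\{\mu_{t-1}(x):Q(x)=Q\}$, breaking ties in a fixed order. Let $\rho(Q)\in\{1,2,\dots\}$ be the position of $Q$ in its list. These ranks are determined by $\mathcal F_{t-1}$.

Let $Q^*=Q(x^*)$ have side $h$. Each of the first $\rho(Q^*)$ cubes of that side equals $Q(x)$ for some $x$ with $\mu_{t-1}(x)\le\mu_{t-1}(x^*)+h^s$. By (7) and (8), $|f-\mu_{t-1}|=\mathcal O(h^s\log^{3/2}t)$ at both $x$ and $x^*$. Hence $f(x)\le f^*+h^s\log^2t$ for large $t$.

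Let $\bar h$ be the least power of two with $\bar h^s\ge h^s\log^2t$. Each of these $\rho(Q^*)$ cubes lies in a cube counted by $N(\bar h)$. By Lemma 3(ii), almost surely
$$\rho(Q^*)\le(\bar h/h)^dN(\bar h)=\mathcal O(h^{-s\eta}\log^{2d/s}t)=\mathcal O(t^{2\eta/3}). \tag{9}$$

**Step 3: weighting by rank.** Put $F(u)=\Phi(-u-1)^{-(1-\eta)}$ for $u\ge0$. Since $\Phi(-u-1)\ge\phi(u+2)$ and $1-\eta<1$, the mean $\mathbb E[F(|\zeta_Q|)\mid\mathcal F_{t-1}]$ is at most a constant depending on $D$ and $\eta$. Also, $\sum_{Q\in\mathcal Q_t}1/\rho(Q)=\mathcal O(\log^2t)$ with a nonrandom constant. So, for a suitable $K$,
$$S_t=\frac1{K\log^2t}\sum_{Q\in\mathcal Q_t}\frac{F(|\zeta_Q|)}{\rho(Q)}$$
has conditional mean at most $1$. By (8) and (9), for large $t$,
$$U_t^{-(1-\eta)}\le F(|\zeta_{Q^*}|)\le K\rho(Q^*)S_t\log^2t=\mathcal O(t^\eta S_t).\qquad∎$$

### B.5 Proof of Theorem 2

Let $\eta\in(0,1)$. All estimates below hold almost surely. By (5), $\Delta_t$ is bounded in $t$. By Lemma 1, $e_t^{-\eta}=\mathcal O(t^{\eta/2})$. Hence (4) and Theorem 1 give
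$$\Delta_t=\mathcal O(\Delta_t^{1-\eta})=\mathcal O\big((e_t/U_t)^{1-\eta}\big)=\mathcal O(t^{3\eta/2}e_tS_t).$$
Each $W_t(x_t)$ is standard normal, so $|W_t(x_t)|=\mathcal O(\sqrt{\log t})$ by the Borel–Cantelli lemma. The initial points contribute at most $2T_0\|f\|_\infty$ to the regret. Summing (4) with (F1) and Lemma 2,
$$R_T=\mathcal O\big(\sqrt{T\gamma_T\log T}+T^{3\eta/2}\sqrt{T\gamma_T}\log^2T\big).$$
As $\eta$ is arbitrary, the first claim follows. For the second, take $K$ to be a $(1-\delta)$-quantile of the finite random variable $\sup_TR_T/(T^{1/2+\eta}\sqrt{\gamma_T})$. ∎

## Appendix C. Proofs for Section 5.3

### C.1 Proof of Theorem 4(a)

Let $L$ be the Lipschitz constant of $f$, which is integrable by (F2). Let $X\subseteq C$ be an $h$-net with $\mathcal O(h^{-d})$ points. Then
$$\Delta_t\le Lh+\sum_{x\in X}(\xi_{t-1}-f(x))_+,$$
so $\mathbb E\Delta_t\le h\,\mathbb EL+|X|\,\mathbb Ee_t$. Take expectations in (4), where $W_t(x_t)v_t$ has mean zero. Sum using Lemma 2 and (F1), and set $h=(\gamma_T/T)^{1/(2d+2)}$. ∎

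### C.2 Proof of Theorem 4(b)

The domain consists of infinitely many switches. Turning one on in the right way lowers $f$, but carries a visible penalty that deters EI for a long time.

**The kernel.** Put $b=1/40$. For $j\ge2$, put $u_j=2^{-2^j}$, $n_j=d\,2^{j-2}$ and $\Omega_j=\{0\}\cup\{\pm1\}^{n_j}$. The domain consists of the sequences $\omega\in\prod_j\Omega_j$ and one further point $p$. Let $G_0,G_1\in\mathbb R$ and $Z_j\in\mathbb R^{n_j}$ be independent and standard normal. Define $f(p)=G_1$ and
$$f(\omega)=\sqrt{1-\operatorname{Var}g(\omega)}\;G_0+g(\omega),\qquad g(\omega)=\sum_{j:\,\omega_j\ne0}u_j\Big(\frac{\langle Z_j,\omega_j\rangle}{n_j}-bG_1\Big).$$
Here $\sum_ju_j<0.07$ and $\operatorname{Var}g<0.005$. Every value of $f$ has variance one, and $f(0)=G_0$.

For $j\ge3$, switching block $j$ from $0$ to $\omega_j\neq0$ raises $\operatorname{Var}g$ by at most $0.14b^2u_j+u_j^2\le bu_j$. It therefore changes $f$ by
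$$u_j(Y-bG_1-b'G_0),\qquad Y=\langle Z_j,\omega_j\rangle/n_j, \tag{10}$$
where $b'\in[0,b]$ is nonrandom.

To embed the domain, choose injections $\iota_j:\Omega_j\to\{0,1,\dots,u_j^{-1/4}\}^d$. Place $\omega$ at $\sum_ju_j\iota_j(\omega_j)\in[0,\frac14]^d$ and $p$ at $(1,\dots,1)$. The resulting set $C$ is compact. Two sequences that first differ in block $j$ are at distance at least $u_j-\sum_{i>j}u_i^{3/4}\ge u_j/2$. Their values differ by at most $Ku_j(|G_0|+|G_1|+\sup_i\|Z_i\|_1/n_i)$. By Chebyshev's inequality and Borel–Cantelli, $\|Z_i\|_1/n_i\to\sqrt{2/\pi}\in(\frac34,1)$ almost surely. So the paths are Lipschitz.

The $Z_j$ with $u_j^2\le1/T$ contribute trace $\mathcal O(1)$ to any $T\times T$ kernel matrix. The other variables contribute rank $\mathcal O(\log T)$. The inequality $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$ for positive semidefinite $A,B$ now gives $\gamma_T=\mathcal O(\log^2T)$.

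Let $\mathcal E$ be the event that $-4.6\le G_0<G_1\le-4.4$ and $\|Z_j\|_1\le n_j$ for all $j$. The conditions on the $Z_j$ are independent and have summable failure probabilities, each less than one. So $\mathbb P(\mathcal E)>0$. On $\mathcal E$ we have $-5\le f\le-4$.

**Step 1: the penalty is learned.** By Lemma 2, almost surely, for every large $T$ some $t\in[T/2,T]$ has $e_t=\mathcal O(T^{-1/3})$. Apply (6) at this $t$ with $y=\mu_{t-1}(x)-\frac12\sqrt{\log T}\,\sigma_{t-1}(x)$. Since $\Phi(-\frac12\sqrt{\log T})=T^{-1/8+o(1)}$ and posterior variances decrease,
$$\tfrac12\sqrt{\log T}\,\|\sigma_{T-1}\|_\infty\le\max_C\mu_{t-1}-\min_C\mu_{t-1}+o(1).$$
By (5), the variances tend to zero. So $f$ is determined by the full history, and martingale convergence in the space of continuous functions gives $\mu_t\to f$ uniformly, almost surely. On $\mathcal E$, the right side above is thus at most $1+o(1)$. Hence, almost surely on $\mathcal E$, there is a finite $t_0\ge T_0$ with
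$$\mu_{t-1}(x)+(c_t+1)\sigma_{t-1}(x)\le-1\qquad(t>t_0,\ x\in C). \tag{11}$$

**Step 2: EI minimizes a confidence bound.** Restricting the expectation in (3) to $\{W_t(x)\le z\}$ gives
$$EI_{t-1}(x)\ge(\xi_{t-1}-\mu_{t-1}(x))\Phi(z)+\sigma_{t-1}(x)\phi(z).$$
For $z=z_{t-1}(x_t)$, equality holds at $x_t$. So $x_t$ minimizes $\mu_{t-1}-\kappa_t\sigma_{t-1}$, where $\kappa_t=\phi(z)/\Phi(z)$. Since $z\ge-c_t$, the standard Mills ratio bound gives $\kappa_t\le c_t+1$.

**Step 3: block $j$ stays off.** Let $T_j=\lfloor\exp(b^2n_j/9)\rfloor$. For large $j$, we have $\kappa_t\le b\sqrt{n_j}/2$ whenever $t\le T_j$. Suppose that $t$ is the first round in $(t_0,T_j]$ in which $x_t$ is a sequence with $\omega_j\ne0$. The variable $Y$ in (10) has posterior standard deviation at most $n_j^{-1/2}$ and posterior mean
$$\sigma^{-2}\sum_{i<t}\operatorname{Cov}(Y,f(x_i))\,\big(y_i-\mu_{t-1}(x_i)\big).$$
The prior covariances here vanish for $i>t_0$ and have size at most $u_j$ otherwise. By (5), the mean is $\mathcal O(u_j)$, uniformly in $t$.

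Write $\mathcal L$ for the posterior mean minus $\kappa_t$ times the posterior standard deviation. This functional is superadditive and positively homogeneous. We have just shown $\mathcal L(Y)\ge-b/2-\mathcal O(u_j)$, and (11) gives $\mathcal L(-G_0),\mathcal L(-G_1)\ge1$. So $\mathcal L$ of (10) is positive for large $j$. Switching block $j$ off would then strictly lower $\mu_{t-1}-\kappa_t\sigma_{t-1}$, contradicting Step 2.

**Step 4: the regret.** Let $j$ be large and $t_0<t\le T_j$. If $x_t=p$, then $r_t\ge G_1-G_0\ge u_j/2$. Otherwise block $j$ of $x_t$ is zero. By (10), switching it to $-\operatorname{sign}(Z_j)$ lowers $f$ by at least $u_j(\frac34-10b)=u_j/2$. Hence $R_{T_j}\ge(T_j-t_0)u_j/2$. Since $\log T_j\sim d\,2^j/57600$ and $\log(1/u_j)=2^j\log2$, the claim holds with $K_0=40000$. ∎

### C.3 Proof of the claim in Remark 4

Let $C=\{p,q\}$ with $k(p,q)=\lambda\in(0,1)$, and use the initial points $x_1=q$, $x_2=p$. Consider the event that $f(p)\in[1,2]$, $f(q)\in[-1,0]$, all running averages of $\epsilon_2,\epsilon_3,\dots$ are bounded in absolute value by a large fixed constant, and $\epsilon_1\ge Kc_T$. Its probability is at least $T^{-K'}$ for large $T$.

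As long as $q$ has been sampled only once, condition first on the observations at $p$. On our event this leaves bounded means, and a variance $v\le1$ at $p$. The observation $y_1$ then enters $\mu_t(q)-\mu_t(p)$ with coefficient
$$\frac{(1-\lambda)(1+\lambda-\lambda v)}{1-\lambda^2+\lambda^2v+\sigma^2}\ \ge\ \frac{1-\lambda}{1+\sigma^2}.$$
For large $K$ we obtain $\mu_t(q)-\xi_t\ge\mu_t(q)-\mu_t(p)>c_T$, so $z_t(q)<-c_T$. By Lemma 1 and induction, $q$ is not sampled again up to time $T$. Thus $R_T\ge T-1$. ∎

## Acknowledgments

The work closest to Section 4 is Zheng (2026). Using polynomial approximation, that paper shows that the expected maximum of the standardized posterior error has worst-case order $\sqrt{\log\log t}$ for SE kernels, which would also yield the SE case of Theorem 1. It shows that the order is $\sqrt{\log t}$ for Matérn kernels, which is why we localize near $x^*$. It also counts nearly optimal grid cells for SE kernels and for $\nu>2$. Localization near the optimizer was used earlier by Scarlett (2018) and Iwazaki (2025). The perturbation in Lemma 3 is in the spirit of the proof by Kim and Pollard (1990) that Gaussian maximizers are unique, and combining the Cameron–Martin formula with Hölder's inequality is a standard device.
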